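# Nearly optimal extended formulations for the execution-interval polytope in resource loading

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many linear inequalities are needed, when additional variables are allowed, to describe the execution-interval polytope of one order in the resource loading problem. Assume that the order has at least three feasible durations and that the horizon is at least twice the longest duration $L$. Let $\mathcal E$ be the set of execution intervals and let $\rho=UB/(UB-LB)$, where $LB$ and $UB$ are the intensity bounds. The known disjunctive formulation has $\Theta(|\mathcal E|L)$ inequalities. We construct a formulation with $O(|\mathcal E|\log(2\rho)\log\log(4\rho))$ inequalities, and we prove that every formulation needs $\Omega(|\mathcal E|\log(2\rho))$. Under the same assumptions, a size linear in the dimension is therefore attainable exactly when $UB/LB$ is bounded away from one. The construction shares comparator networks among the intervals, and the lower bound uses a rectangle covering argument.

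**Keywords:** capacity planning, extended formulations, disjunctive programming, sorting networks

## 1 Introduction

In the resource loading problem (RLP), orders share a workforce over the periods $1,\dots,H$. Each order receives an execution interval of consecutive periods and, in each of these periods, an intensity, which is the fraction of its work done there. Tardiness and the use of capacity beyond the regular level are penalized.

We consider one order with intensity bounds $0<LB<UB\le1$. Its feasible durations are the integers from $\lceil 1/UB\rceil$ to $L=\lfloor 1/LB\rfloor$, and $D$ denotes their number. Let $\mathcal E$ be the set of intervals $I\subseteq\{1,\dots,H\}$ of feasible duration. For $I\in\mathcal E$, let
$$Y_I=\Big\{y\in\mathbb R^H:\ \sum_t y_t=1,\ \ LB\le y_t\le UB\ (t\in I),\ \ y_t=0\ (t\notin I)\Big\}.$$
With $e_I\in\mathbb R^{\mathcal E}$ the unit vector of $I$, the *execution-interval polytope* is
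$$P=\operatorname{conv}\{(y,e_I):\ I\in\mathcal E,\ y\in Y_I\}.$$
We write its points as $(y,a)$. A release date only restricts $P$ to a face.

Song, Kis and Leus [12] introduced $P$ and described it in two ways. Their description in the variables $(y,a)$ has an inequality for every set of periods, and these cuts drive their branch-and-cut algorithm. Their second description is the disjunctive formulation of Balas [3], which copies the intensities for every interval and has $\Theta(|\mathcal E|L)$ inequalities. Can the strength of all the cuts be obtained with only a constant number of inequalities per interval?

An *extended formulation* of $P$ is a system of linear equations and inequalities whose solution set projects onto $P$. The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in such a system. Put
$$\Delta=UB-LB,\qquad \rho=UB/\Delta>1 .$$
Throughout the paper we assume that
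$$D\ge3\quad\text{and}\quad H\ge 2L, \tag{1}$$
which holds for the bounds and the horizon used in Section 4.1 of [12]. Under (1), we prove that
$$c_1\,|\mathcal E|\log(2\rho)\ \le\ \operatorname{xc}(P)\ \le\ c_2\,|\mathcal E|\log(2\rho)\log\log(4\rho) \tag{2}$$
for absolute constants $c_1,c_2>0$. Logarithms are binary. Thus the number of inequalities needed per interval is governed by the ratio $UB/LB$ rather than by the length of the intervals, and it is largest for the least flexible orders.

**Example 1.** Let $L\ge4$ be even, $H=2L$ and $LB=1/L$. If $UB=2/L$, then $\rho=2$ and $P$ has dimension $\Theta(L^2)$. The disjunctive formulation has size $\Theta(L^3)$, whereas $\operatorname{xc}(P)=\Theta(L^2)$. If $UB=1/(L-2)$, then $\rho=L/2$ and the dimension is $\Theta(L)$. The disjunctive formulation has size $\Theta(L^2)$, whereas $\operatorname{xc}(P)$ lies between $\Omega(L\log L)$ and $O(L\log L\log\log L)$.

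The complexity of the RLP is studied by Talla Nobibon et al. [15], and Kis [10] gives polyhedral results for a preemptive variant. To our knowledge, the only previous bounds on $\operatorname{xc}(P)$ are those implied by the dimension and the two descriptions in [12]. Conforti et al. [5] show that, for general pairs of polytopes, the number of additional variables in Balas' formulation cannot be substantially reduced while keeping the size polynomial. Our saving comes from the overlap between the intervals.

Several of our tools come from other areas. Goemans [8] turns a sorting network into an extended formulation of the permutahedron, an approach generalized by Kaibel and Pashkovich [9]. We use the same relaxation of a comparator, but allow a wire to be read many times. Sorting the common part of overlapping windows once and discarding its extreme elements is a technique from median filtering [1, 11, 13], and Section 3.3 adapts it to varying lengths and ranks. Dealing sorted lists into residue classes goes back to Batcher's odd–even merge [4]. Sliding medians are known to be as hard as sorting [14], which suggests a logarithmic factor for a single duration. Our lower bound shows that a factor $\log(2\rho)$ is paid for each of the $D$ durations. It rests on the rectangle covering method of Yannakakis [16]; see also [6, 7].

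Section 2 derives formulations of $P$ from comparator circuits. Section 3 constructs a small circuit and proves the upper bound in (2), and Section 4 proves the lower bound. Section 5 concludes.

## 2 Circuit formulations

### 2.1 Preliminaries

We first record some consequences of (1).

**Lemma 1.** *We have $HD/2\le|\mathcal E|\le HD$, $\ 2\rho\le 1/LB$, $\ \rho\le L$, and $L/(2\rho)\le D\le 2L/\rho$. Every feasible duration is at least $\rho-1$.*

*Proof.* Each feasible duration contributes between $H/2$ and $H$ intervals. The real interval $[1/UB,1/LB]$ has length $\delta=1/(\rho\,LB)$ and contains exactly $D$ integers, so $2\le D-1\le\delta<D+1$. Hence $2\rho\le1/LB<L+1$, which also gives $\rho\le L$. Moreover $L/\rho\le\delta\le2D$. Since $L\ge3$, we have $D\le\frac32\delta\le\frac32(L+1)/\rho\le2L/\rho$. Finally, $1/UB=(\rho-1)\delta\ge\rho-1$. □

Since $|\mathcal E|-1\le\dim P\le|\mathcal E|+H$, it follows that $\dim P=\Theta(|\mathcal E|)$.

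For $0\le m\le|I|$, let $X(I,m)$ be the set of vectors in $[0,1]^H$ that vanish outside $I$ and have coordinate sum $m$. With $\chi_I$ the incidence vector of $I$,
$$Y_I=LB\,\chi_I+\Delta\,X(I,m_I),\qquad m_I=\frac{1-|I|\,LB}{\Delta}=\frac1\Delta-(\rho-1)|I| .$$
A *query* is a pair $q=(I,m)$ with $I\in\mathcal E$ and $m\in\{\lfloor m_I\rfloor,\lceil m_I\rceil\}$. We write $X_q=X(I,m)$ and $\theta_q(a)=(1-|m-m_I|)\,a_I$. The vertices of $X_q$ are the incidence vectors of the $m$-element subsets of $I$.

**Proposition 1.** *A point $(y,a)$ belongs to $P$ if and only if $a\ge0$, $\sum_Ia_I=1$, and*
$$y\in LB\sum_I a_I\chi_I+\Delta\sum_q\theta_q(a)X_q .$$

*Proof.* Each $Y_I$ is convex, so $(y,a)\in P$ exactly when $a$ is a probability vector and $y\in\sum_Ia_IY_I$. A linear function is maximized over $X(I,m)$ by filling the best coordinates first. The maximum is therefore affine in $m$ between consecutive integers. Comparing support functions gives
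$$X(I,m_I)=(1-\varphi)X(I,\lfloor m_I\rfloor)+\varphi X(I,\lceil m_I\rceil),\qquad\varphi=m_I-\lfloor m_I\rfloor,$$
and the claim follows. □

### 2.2 Comparator circuits

A *circuit* consists of input wires $1,\dots,H$ and a sequence of comparators. A comparator $c$ reads two distinct existing wires and creates two new wires $c^+$ and $c^-$, which carry the larger and the smaller of the two values. A wire may be read by any number of comparators.

A *network on a set $X$ of wires* is a subsequence of the comparators that can be executed as follows. The current set is initially $X$. Each comparator reads two wires of the current set, and these are replaced by the two wires it creates. The wires of the final set are the *outputs* of the network. They carry a permutation of the values on $X$.

A circuit *answers* the query $q=(I,m)$ if it contains a network on $I$ that produces the same output values for all 0/1 assignments to $I$ with exactly $m$ ones. We then fix such a network and denote by $T_q$ the set of its $m$ outputs that carry 1.

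**Example 2.** Let $c$ read the wires $2,3$, let $d$ read $1,c^-$, and let $f$ read $c^-,4$. The network $(c,d)$ answers $(\{1,2,3\},2)$ with $T_q=\{c^+,d^+\}$. The network $(c,f)$ answers $(\{2,3,4\},2)$ with $T_q=\{c^+,f^+\}$. Comparator $c$ serves both intervals.

### 2.3 The formulation

Suppose that a circuit answers all queries. We introduce a variable $x_e$ for every wire $e$, and a variable $x_{ce}$ whenever comparator $c$ reads wire $e$. Consider the system
$$a\ge0,\qquad \sum_I a_I=1, \tag{3}$$
$$y_t=LB\sum_{I\ni t}a_I+\Delta x_t\qquad t=1,\dots,H, \tag{4}$$
$$x_e=\sum_{c\text{ reads }e}x_{ce}+\sum_{q:\,e\in T_q}\theta_q(a)\qquad\text{for every wire }e, \tag{5}$$
$$x_{cu}+x_{cv}=x_{c^+}+x_{c^-},\quad x_{cu}\ge x_{c^-},\quad x_{cv}\ge x_{c^-}\qquad\text{for every }c\text{ reading }u,v. \tag{6}$$
Equations (5) collect the demands placed on a wire. Constraints (6) pass the demands on the outputs of a comparator back to its inputs.

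**Proposition 2.** *If a circuit with $N$ comparators answers all queries, then (3)–(6) is an extended formulation of $P$ with $|\mathcal E|+2N$ inequalities and $H+4N$ additional variables.*

*Proof.* By Proposition 1, it suffices to show that for arbitrary numbers $\theta_q\ge0$, the solutions of (5)–(6) project, on the input wires, onto $\sum_q\theta_qX_q$.

Suppose first that $\theta_q=1$ for one query $q$ and that all other weights are zero. Run the network of $q$ on a vertex of $X_q$. Let $x_e$ be the value of $e$ if this wire ever belongs to the current set, and let $x_{ce}=x_e$ if $c$ belongs to the network. Set all other variables to zero. Every wire of the network is either read by exactly one of its comparators or is an output, and an output carries 1 exactly when it is in $T_q$. Hence (5) holds, and (6) is immediate. Nonnegative combinations of these solutions yield every point of $\sum_q\theta_qX_q$, for any weights.

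Conversely, let $x$ satisfy (5)–(6) and let $\pi\in\mathbb R^H$. Evaluate the whole circuit on $\pi$, and denote the value of wire $e$ by $\pi_e$. For a comparator $c$ reading $u,v$, the numbers $x_{cu}-x_{c^-}$ and $x_{cv}-x_{c^-}$ are nonnegative and add up to $x_{c^+}-x_{c^-}$. Therefore
$$\pi_ux_{cu}+\pi_vx_{cv}\le(\pi_u+\pi_v)x_{c^-}+\pi_{c^+}(x_{c^+}-x_{c^-})=\pi_{c^+}x_{c^+}+\pi_{c^-}x_{c^-}.$$
Multiply (5) by $\pi_e$, sum over all wires, and apply this inequality. The terms of the non-input wires cancel, leaving
$$\sum_{t=1}^H\pi_tx_t\le\sum_q\theta_q\sum_{e\in T_q}\pi_e .$$
For $q=(I,m)$, the inner sum is the sum of $\pi$ over some $m$-element subset of $I$. It is thus at most the maximum of $\pi$ over $X_q$. As $\pi$ was arbitrary, $(x_1,\dots,x_H)\in\sum_q\theta_qX_q$. □

## 3 A small circuit and the upper bound

### 3.1 Trimming

From here on, circuits are evaluated only on 0/1 assignments. An output is *settled*, with respect to a collection of assignments, if it has the same value under all of them. To answer a query, we must settle all outputs of a network.

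It is convenient to let a network add *dummy wires*, with constant value 0 or 1, to its current set. A comparator that reads a dummy wire returns that constant and its other input, in an order known in advance. It can therefore be deleted. After all such deletions, the non-dummy wires of each network form a network in the sense of Section 2.2, and settled outputs remain settled. Dummy wires thus come at no cost.

We use the theorem of Ajtai, Komlós and Szemerédi [2] that $N$ wires can be sorted by a network with $O(N\log N)$ comparators. We always sort in nonincreasing order.

**Lemma 2.** *Let $X$ be a set of wires, and let $h\ge1$ and $\alpha$ be integers with $-h\le\alpha\le|X|$. Put $N=|X|+2h$. There is a network on $X$ with $O(N\log N)$ comparators and $h$ distinguished outputs, called kept, with the following property. Over the assignments in which $X$ carries $\alpha+s$ ones, $0\le s\le h$, the kept outputs carry $s$ ones and all other outputs are settled.*

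*Proof.* Add $\max\{0,-\alpha\}$ dummy ones and $h$ dummy zeros, and sort. The first $\max\{0,\alpha\}$ outputs carry 1. Keep the next $h$ outputs. The remaining ones carry 0. □

We call this operation *trimming $X$ with parameters $(\alpha,h)$*. The condition on $\alpha$ holds automatically if at least one assignment of the stated kind exists.

### 3.2 Sliding windows

The following gadget handles consecutive intervals of equal length. For integers $r,g\ge1$, its inputs are a *pool* $Z$ of $rg$ wires and *groups* $A_1,\dots,A_{r-1},B_1,\dots,B_{r-1}$ of $g$ wires each. Its *windows* are
$$W_i=Z\cup A_i\cup\dots\cup A_{r-1}\cup B_1\cup\dots\cup B_{i-1},\qquad i=1,\dots,r .$$
An *$(r,g)$-gadget* is a circuit on these inputs that contains, for each $i$, a network on $W_i$ with $g$ kept outputs and the following property. Over the assignments in which $W_i$ carries $(r-1)g+s$ ones, $0\le s\le g$, the kept outputs carry $s$ ones and all other outputs are settled.

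Gadgets exist, because each window can be trimmed separately. Let $\tau(r,g)$ be the least number of comparators in an $(r,g)$-gadget, divided by $rg$.

**Lemma 3.** *For all positive integers $r_1,r_2,g$, we have $\tau(r_1r_2,g)\le\tau(r_1,r_2g)+\tau(r_2,g)$.*

*Proof.* For $p=1,\dots,r_1-1$, form the larger groups
$$\hat A_p=A_{pr_2}\cup\dots\cup A_{(p+1)r_2-1},\qquad \hat B_p=B_{(p-1)r_2+1}\cup\dots\cup B_{pr_2}.$$
Apply an $(r_1,r_2g)$-gadget to these groups and $Z$, and denote its windows by $\hat W_p$. For each $p=1,\dots,r_1$, apply an $(r_2,g)$-gadget whose pool consists of the kept outputs of $\hat W_p$ and whose groups are $A_{(p-1)r_2+j}$ and $B_{(p-1)r_2+j}$, $1\le j<r_2$.

Let $i=(p-1)r_2+j$ with $1\le j\le r_2$. Then $W_i$ is the disjoint union of $\hat W_p$ and the $r_2-1$ groups in window $j$ of the $p$-th small gadget. Suppose that $W_i$ carries $(r_1r_2-1)g+s$ ones, $0\le s\le g$, of which $u$ lie in these groups. Then $\hat W_p$ carries $(r_1-1)r_2g+s'$ ones, where
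$$s'=(r_2-1)g+s-u\in[0,r_2g].$$
Its kept outputs carry $s'$ ones, so window $j$ of the small gadget carries $s'+u=(r_2-1)g+s$ ones, as required. Dividing the total number of comparators by $r_1r_2g$ gives the bound. □

The next lemma reduces the size of the groups at the cost of sorting them.

**Lemma 4.** *If $r\ge2$ and $g$ is a multiple of $2r^2$, then*
$$\tau(r,g)\le(1+1/r)\,\tau(r,2r^2+2r)+O(\log g).$$

*Proof.* Write $g=2r^2w$ and $g'=2r^2+2r$. Sort the pool and every group. Deal each sorted list into $w$ classes according to position modulo $w$. In each class, add $r$ dummy ones and $r$ dummy zeros to every group, and $r^2$ of each to the pool. A class now has groups of size $g'$ and a pool of size $rg'$. Apply an $(r,g')$-gadget to each class.

Suppose that $W_i$ carries $u=(r-1)g+s$ ones, $0\le s\le g$, so that $2r^3-2r^2\le u/w\le2r^3$. The window consists of $r$ sorted lists, and the ones of each list are dealt as evenly as possible. Every class therefore receives between $u/w-r$ and $u/w+r$ of them. Its window also contains $2r^2-r$ dummy ones. Hence the number of ones in its window lies in
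$$[\,2r^3-2r,\ 2r^3+2r^2\,]=[\,(r-1)g',\ rg'\,],$$
which is the range on which its gadget works. The $wg'$ kept outputs for window $i$ together carry
$$u+w(2r^2-r)-w(r-1)g'=wr+s$$
ones. Trimming them with parameters $(wr,g)$ completes the network for $W_i$.

The initial sorts and the $r$ final trims use $O(rg\log g)$ comparators. Since $wg'/g=1+1/r$, the bound follows. □

**Proposition 3.** *If $r$ is a power of two, there is an $(r,1)$-gadget with $O(r\log(2r)\log\log(4r))$ comparators.*

*Proof.* For $j\ge0$, put $r_j=2^{2^j}$, $g_j=2r_j^2+2r_j$ and $\tau_j=\tau(r_j,g_j)$. We have $r_{j+1}=r_j^2$, and $g_{j+1}$ is a multiple of $2r_j^2$. Lemmas 3 and 4 give
$$\tau_{j+1}\le\tau(r_j,r_jg_{j+1})+\tau(r_j,g_{j+1})\le2(1+1/r_j)\tau_j+O(2^j).$$
Divide by $2^{j+1}$ and iterate. Because $\prod_j(1+1/r_j)$ converges, we obtain $\tau_j=O((j+1)2^j)$.

Now let $r=2^p$. For $p\le3$, the value $\tau(2^p,1)$ is bounded by a constant. For $p\ge4$, take the largest $j$ with $3\cdot2^j\le p-1$. Then $2^j\ge p/8$, and $2^p/r_j$ is a multiple of $2r_j^2$. The same two lemmas yield
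$$\tau(2^p,1)\le\tau(r_j,2^p/r_j)+\tau(2^{p-2^j},1)\le O(p\log p)+\tau(2^{p-2^j},1).$$
The new exponent is at most $7p/8$. Summing the resulting geometric series gives $\tau(2^p,1)=O((p+1)\log(p+2))$. □

### 3.3 Sharing between intervals of different lengths

Let $r$ be the largest power of two not exceeding $\rho$, and let $b_0$ be the smallest power of two that is at least $L$. By Lemma 1 and (1), $r\le b_0<2L\le H$. For a power of two $b$ with $r\le b\le b_0$, the *$b$-core* of $I=\{k,\dots,\ell\}$ is the possibly empty set
$$I^b=\big\{t:\ b\lceil (k-1)/b\rceil<t\le b\lfloor \ell/b\rfloor\big\}.$$
It is the union of the aligned blocks of $b$ periods contained in $I$. Thus $|I\setminus I^b|\le2b$, $I^{2b}\subseteq I^b$ and $|I^b\setminus I^{2b}|\le2b$. The *$b$-type* of a query $(I,m)$ is the pair $(I^b,\,b\lfloor m/b\rfloor)$. It determines the $2b$-type.

**Lemma 5.** *The number of $b$-types is $O(HD\rho/b^2)$.*

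*Proof.* There are $O(H/b)$ values of $\lceil(k-1)/b\rceil$. Divide the feasible durations into at most $D\rho/b+1$ ranges of diameter at most $b/\rho$. This number is $O(D\rho/b)$, because $b<2L\le4D\rho$. Fix one value of $\lceil(k-1)/b\rceil$ and one range. Then $\ell$ varies by at most $2b$, and $m$ varies by at most $(\rho-1)b/\rho+2\le b+2$. Only $O(1)$ types remain. □

**Proposition 4.** *There is a circuit with $O(HD\log(2\rho))$ comparators that contains, for every $r$-type $(J,M)$, a network on $J$ with $3r$ kept outputs and the following property. Let $(I,m)$ be a query of this type. Over the assignments with $m$ ones on $I$, the kept outputs carry $u-(M-2r)$ ones, where $u$ is the number of ones on $J$, and all other outputs are settled.*

*Proof.* We construct such networks, with $b$ in place of $r$, for $b=b_0,b_0/2,\dots,r$. For a query of $b$-type $(J,M)$ we have $m-2b\le u\le m$, and so
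$$0\le u-(M-2b)\le3b. \tag{7}$$
If $b=b_0$, trim $J$ with parameters $(M-2b,3b)$.

If $b<b_0$, let $(J',M')$ be the corresponding $2b$-type. Its $6b$ kept outputs and the at most $2b$ input wires of $J\setminus J'$ together carry $u-(M'-4b)$ ones. Trim these wires with $\alpha=(M-2b)-(M'-4b)$ and $h=3b$. By (7), this extends the network of $(J',M')$ to the required network on $J$.

Each $b$-type adds $O(b\log(2b))$ comparators. By Lemma 5 and $r>\rho/2$, the total is
$$O\Big(HD\rho\sum_{b=r,2r,4r,\dots}\frac{\log(2b)}{b}\Big)=O(HD\log(2\rho)). \tag{8}$$
□

### 3.4 Size of the formulation

**Theorem 1.** *If $D\ge3$ and $H\ge2L$, then $P$ has an extended formulation with $O(|\mathcal E|\log(2\rho)\log\log(4\rho))$ variables and constraints.*

*Proof.* We extend the circuit of Proposition 4 until it answers all queries. Place two queries in the same *run* if they agree in $|I|$, in $m$, in $\lceil(k-1)/r\rceil$ and in $\lfloor\ell/r\rfloor$. There are at most $2D$ pairs $(|I|,m)$, and each gives $O(H/r)$ runs.

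The queries of a run have a common $r$-type $(J,M)$. Their intervals are
$$I_i=\{k+i-1,\dots,\ell+i-1\},\qquad i=1,\dots,r',$$
for some $k,\ell$ and $r'\le r$. Their intersection $C=\{k+r'-1,\dots,\ell\}$ contains $J$ and may be empty. For $1\le p<r'$, put $A_p=\{k+p-1\}$ and $B_p=\{\ell+p\}$. For $r'\le p<r$, let $A_p$ and $B_p$ each be a dummy zero. By Lemma 1, $|I_i|\ge r-1$. Hence $I_i\setminus C$ consists exactly of the non-dummy wires of $A_i,\dots,A_{r-1},B_1,\dots,B_{i-1}$.

Consider an assignment with $m$ ones on $I_i$, of which $v\in\{0,\dots,r-1\}$ lie outside $C$. The kept outputs of $(J,M)$ and the wires of $C\setminus J$ form a set of at most $5r$ wires, which carries $m-v-(M-2r)$ ones. Trim this set with
$$\alpha=m-(r-1)-(M-2r),\qquad h=r.$$
This operation does not depend on $i$, and its $r$ kept outputs carry $r-1-v$ ones. Use them as the pool of an $(r,1)$-gadget with groups $A_p,B_p$. Window $i$ then carries exactly $r-1$ ones. Its kept output is therefore 0, and all its other outputs are settled. So $(I_i,m)$ is answered.

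By Proposition 3, a run costs $O(r\log(2r)\log\log(4r))$ comparators. Together with (8), the circuit has $O(HD\log(2\rho)\log\log(4\rho))$ comparators. The theorem follows from Proposition 2 and $HD\le2|\mathcal E|$. □

For bounded $\rho$, the networks of [2] are not needed. Each run then has constant cost, and the series in (8) still converges if Batcher's networks of size $O(N\log^2N)$ are used.

Theorem 1 applies to each order of an RLP instance that satisfies (1), with release dates imposed by fixing some $a_I$ to zero. If all orders satisfy (1), we obtain a single linear program whose value equals that of the execution-interval relaxation with all the cuts of [12] added. It has $O\big(H\sum_jD_j\log(2\rho_j)\log\log(4\rho_j)\big)$ variables and constraints, where $D_j$ and $\rho_j$ refer to order $j$.

## 4 A lower bound for all formulations

### 4.1 Slacks and rectangles

Choose finitely many valid inequalities for $P$ as rows and finitely many points of $P$ as columns, and record the slacks in a matrix. A *rectangle* is a product of a set of rows and a set of columns that contains only positive entries. By Yannakakis' factorization theorem [16] (see also [7]), the matrix is a sum of at most $\operatorname{xc}(P)+1$ nonnegative matrices of rank one. Its positive entries can therefore be covered by $\operatorname{xc}(P)+1$ rectangles.

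For a set $S$ of periods, we use the following form of the cuts of [12]:
$$\sum_{t\in S}y_t\le\sum_{I\in\mathcal E}a_I\min\big\{UB\,|S\cap I|,\ 1-LB\,|I\setminus S|\big\}. \tag{9}$$
At a point $(y,e_I)$ with $y\in Y_I$, the slack of (9) is
$$\min\Big\{\sum_{t\in S\cap I}(UB-y_t),\ \sum_{t\in I\setminus S}(y_t-LB)\Big\}.$$
Thus (9) is valid, and the slack is zero if and only if at least one of the following holds:

- **(Z1)** $y_t=UB$ for all $t\in S\cap I$;
- **(Z2)** $S$ contains every period with $y_t>LB$.

### 4.2 Marked entries

In this subsection and the next, assume that $\rho\ge64$. Then $L\ge128$ by Lemma 1. Let $w$ be the power of two with $\rho/32<w\le\rho/16$, and put
$$R=\lfloor L/8\rfloor,\qquad K=\lceil L/(32\rho)\rceil .$$
A *segment* consists of the following consecutive parts: a *lead* of $L$ periods, a *counter* of $R$ periods, and $K$ *blocks* of $w$ periods, each followed by a *gap* of $\lceil\rho\rceil$ periods. Since $2\rho\le1/LB$, the number of periods from the start of the counter to the end of the last block is
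$$R+w+(K-1)(w+\lceil\rho\rceil)\le\frac L8+\frac\rho{16}+\frac L{16}\le\frac1{4LB}. \tag{10}$$
The whole segment has at most $L+\frac34(L+1)+1\le2L$ periods. We fix one segment for now.

A *history for block $\gamma$*, where $1\le\gamma\le K$, is a vector $\omega\in\{0,\dots,w\}^{\gamma-1}$.

**Lemma 6.** *Let $\omega$ be a history for block $\gamma$, let $1\le\beta\le R$, and let $0\le j\le w$. There are $I\in\mathcal E$ and $y\in Y_I$ such that:*

*i) $I$ consists of a final part of the lead, all periods from the counter through block $\gamma$, and a possibly empty initial part of the next gap;*

*ii) $y_t=UB$ on that part of the lead, on the first $\beta-1$ periods of the counter, on the first $\omega_i$ periods of each block $i<\gamma$, and on the first $j$ periods of block $\gamma$;*

*iii) $y_t>LB$ in period $\beta$ of the counter, and $y_t=LB$ in all remaining periods of $I$.*

*Proof.* Assign the prescribed intensities from the counter through block $\gamma$, provisionally giving $LB$ to period $\beta$ of the counter. By (10), their sum $V$ is at most $UB/(4LB)$. Put
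$$F=1-V-\Delta,\qquad N=\lceil F/UB\rceil,\qquad v=\lfloor (N\cdot UB-F)/\Delta\rfloor .$$
Then $0\le v<\rho$. Using $1/UB=(1-1/\rho)/LB$ and $1/LB\ge2\rho\ge128$, we get
$$N\ge\frac1{UB}-\frac1{4LB}-1\ge\Big(\frac{63}{64}-\frac14-\frac1{128}\Big)\frac1{LB}\ge\rho>v .$$
Add $N-v$ lead periods of intensity $UB$ and $v$ gap periods of intensity $LB$. They contribute $N\cdot UB-v\Delta\in[F,F+\Delta)$, so the total intensity lies in $[1-\Delta,1)$. In particular $N\cdot LB<1$, so $N\le L$ and the lead is long enough.

Add the missing amount, which lies in $(0,\Delta]$, to period $\beta$ of the counter. The resulting vector respects the intensity bounds and sums to one. Hence its support belongs to $\mathcal E$. □

For each $(\omega,\beta,j)$, fix such a point $(y,e_I)$ and call it $p(\omega,\beta,j)$. Let $S(\omega,\beta,j)$ consist of the lead, the first $\beta-1$ periods of the counter, the first $\omega_i$ periods of each block $i<\gamma$, the first $j$ periods of block $\gamma$, and all periods of the later blocks. This set contains no gap periods.

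A *mark* is a tuple $(\omega,\beta,j,b)$, where $\omega$ is a history for some block, $1\le\beta\le R$, $0\le j<w/2$, and $b\in\{1,2,4,\dots,w/2\}$. Its *range* is $\{j+1,\dots,j+b\}$. Its row is inequality (9) for $S(\omega,\beta,j+b)$, and its column is $p(\omega,\beta,j)$.

The entry of a mark is positive: (Z1) fails in period $j+1$ of its block, and (Z2) fails in period $\beta$ of the counter. We say that a rectangle *contains* a mark if it contains this entry.

### 4.3 The weight of a rectangle

**Lemma 7.** *Suppose that a rectangle contains the marks $\mu=(\omega,\beta,j,b)$ and $\mu'=(\omega',\beta',j',b')$.*

*i) If $\omega'=\omega$ and $\beta'=\beta$, their ranges intersect.*

*ii) If $\omega'=\omega$ and $\beta'\ne\beta$, their ranges are disjoint.*

*iii) If $\omega'$ begins with $(\omega,x)$ and $x$ is in the range of $\mu$, then $\beta'=\beta$.*

*iv) If $\omega'$ begins with $(\omega,0)$, then $\beta'>\beta$.*

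*Proof.* Let $\omega$ be a history for block $\gamma$. In all four cases, both marks prescribe the same pattern on the lead and on the blocks before $\gamma$. These periods and the gaps cannot violate (Z1) or (Z2). We show that if a conclusion fails, the row of one mark has zero slack at the column of the other, which is impossible in a rectangle.

i) If the ranges are disjoint, we may assume that $j+b\le j'$. Then (Z1) holds for the row of $\mu$ and the column of $\mu'$, because the interval of that column contains no block after $\gamma$.

ii) We may assume that $\beta<\beta'$. If the ranges intersect, then $j\le j'+b'$. The set of $\mu'$ contains the first $\beta$ periods of the counter and the first $j$ periods of block $\gamma$. So (Z2) holds for the row of $\mu'$ and the column of $\mu$.

iii) If $\beta'>\beta$, then (Z2) holds for the row of $\mu'$ and the column of $\mu$, since $j\le x$. If $\beta'<\beta$, then (Z2) holds for the row of $\mu$ and the column of $\mu'$, since $x\le j+b$ and the set of $\mu$ contains all blocks after $\gamma$.

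iv) If $\beta'\le\beta$, then (Z1) holds for the row of $\mu'$ and the column of $\mu$. Indeed, the set of $\mu'$ avoids block $\gamma$, and the later blocks lie outside the interval of $\mu$. □

We now weight the marks. Let $\xi_1,\dots,\xi_K$ be independent random variables, each equal to $0$ with probability $1/2$ and to each of $1,\dots,w$ with probability $1/(2w)$. Put $\omega^\gamma=(\xi_1,\dots,\xi_{\gamma-1})$. A mark with history $\omega$ for block $\gamma$ has *weight* $\Pr[\omega^\gamma=\omega]$. The total weight of the marks of the segment is
$$K\cdot R\cdot\frac w2\log w. \tag{11}$$

**Proposition 5.** *The marks of a segment that are contained in one rectangle have total weight at most $8w$.*

*Proof.* Let $\nu(\omega)$ be the number of marks in the rectangle with history $\omega$, and let $U(\omega)\subseteq\{1,\dots,w\}$ be the union of their ranges.

Consider those of these marks that have a given value of $\beta$, and let $U_\beta$ be the union of their ranges. By Lemma 7 i), the ranges are pairwise intersecting intervals, so they have a common element. At most $b$ ranges of length $b$ contain that element. Every length is a power of two not exceeding $|U_\beta|$, so there are at most $2|U_\beta|$ such marks. By Lemma 7 ii), the sets $U_\beta$ are disjoint. Therefore
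$$\nu(\omega)\le2|U(\omega)|\le2w. \tag{12}$$

The weight to be bounded is $\mathbb E\sum_{\gamma=1}^K\nu(\omega^\gamma)$. Let $\sigma$ be the first index $\gamma$ with $\xi_\gamma\in U(\omega^\gamma)$, and let $\sigma=\infty$ if there is none. We split the sum at $\sigma$.

The event $\sigma\ge\gamma$ is determined by $\omega^\gamma$, which is independent of $\xi_\gamma$. Hence
$$1\ge\sum_{\gamma=1}^K\Pr[\sigma=\gamma]=\mathbb E\sum_{\gamma\le\min\{\sigma,K\}}\frac{|U(\omega^\gamma)|}{2w}.$$
By (12), the terms with $\gamma\le\sigma$ contribute at most $4w$.

Call an index $\gamma$ *late* if $\gamma>\sigma$ and $\nu(\omega^\gamma)>0$. This event is also determined by $\omega^\gamma$. Fix an outcome of the random variables. By Lemma 7 iii), all marks counted at late indices have the same value of $\beta$. If $\gamma$ is late and $\xi_\gamma=0$, then Lemma 7 iv) would force a larger value of $\beta$ at any subsequent late index, so no such index exists. Thus at most one late index has $\xi_\gamma=0$, and
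$$1\ge\sum_\gamma\Pr[\gamma\text{ is late and }\xi_\gamma=0]=\frac12\sum_\gamma\Pr[\gamma\text{ is late}].$$
The expected number of late indices is at most two. By (12), they contribute at most $4w$. □

### 4.4 The extension complexity of $P$

**Theorem 2.** *If $D\ge3$ and $H\ge2L$, then $\operatorname{xc}(P)\ge2^{-20}\,|\mathcal E|\log(2\rho)$.*

*Proof.* Since $\operatorname{xc}(P)\ge1$, it suffices to prove that $\operatorname{xc}(P)+1\ge2^{-19}|\mathcal E|\log(2\rho)$.

If $\rho<64$, take the inequalities $a_I\ge0$ and one point $(y,e_I)$ for each $I\in\mathcal E$. The slack matrix is an identity matrix, which needs $|\mathcal E|\ge|\mathcal E|\log(2\rho)/7$ rectangles.

If $\rho\ge64$, place $\lfloor H/(2L)\rfloor\ge H/(4L)$ disjoint segments in the horizon. A set from one segment and an interval from another are disjoint, so (Z1) holds for them. No rectangle can therefore contain marks from two segments. By (11) and Proposition 5, each segment needs at least $KR\log(w)/16$ rectangles.

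Lemma 1 gives $K\ge D/64$. Also $R\ge L/16$ and $\log w\ge\log\rho-5\ge\log(2\rho)/7$. Consequently,
$$\operatorname{xc}(P)+1\ge\frac H{4L}\cdot\frac D{64}\cdot\frac L{16}\cdot\frac{\log(2\rho)}{7\cdot16}\ge2^{-19}HD\log(2\rho),$$
and $HD\ge|\mathcal E|$. □

Theorems 1 and 2 prove (2). Because $\dim P=\Theta(|\mathcal E|)$ and $\rho=1/(1-LB/UB)$, they also answer the question of the introduction.

**Corollary 1.** *A family of execution-interval polytopes with $D\ge3$ and $H\ge2L$ has extended formulations of size $O(\dim P)$ if and only if there is an $\varepsilon>0$ such that $UB\ge(1+\varepsilon)LB$ throughout the family.*

## 5 Conclusions

For orders with at least three feasible durations, on horizons of at least twice the longest duration, we have determined the extension complexity of the execution-interval polytope up to a factor $O(\log\log(4\rho))$. When $UB/LB$ is bounded away from one, the extension complexity is proportional to the dimension, which saves a factor of order $L$ over the disjunctive formulation. As the two intensity bounds approach each other, a logarithmic overhead becomes unavoidable.

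The remaining gap comes entirely from Proposition 3, and an $(r,1)$-gadget with $O(r\log r)$ comparators would close it. Our results are asymptotic, and we have not optimized the constants or run computational experiments. Whether small, specially designed circuits can compete with cut separation at practical durations is left open.
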